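# Optimal Universal Bounds on the Smoothed Max Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gour bounded the smoothed max mutual information $I_{\max}^\varepsilon(A:B)$ by a difference of Rényi entropies, $\Delta=H_\alpha(A)-\tilde H^\uparrow_\beta(A|B)$, plus a dimension-independent correction. For finite-dimensional systems and all $\alpha,\varepsilon\in(0,1)$ and $\beta>1$, we prove that $I_{\max}^\varepsilon\le\log(1+2^{\Delta+f^\star})$ with an explicit correction $f^\star$ that cannot be lowered. This strictly improves Gour's bound for all parameters. When $\frac1{1-\alpha}+\frac1{\beta-1}\ge2$ and $\varepsilon\le1/6$, the term $1$ can be dropped, so $f^\star$ is exactly the best correction in his inequality. We also find the optimal bound of the same form, in terms of the Rényi mutual information of any order $\beta>1$, when the smoothing is in purified distance and preserves the marginal on $A$. As an application, we bound the cost of simulating a quantum channel with no-signalling assistance.

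**Introduction:** The smoothed max mutual information governs the single-shot cost of quantum state splitting and enters the proof of the reverse quantum Shannon theorem [1,2]. To evaluate it on many copies, one wants a *universal* bound: an additive entropic quantity, plus a correction that depends on neither the state nor the dimension. Gour obtained such a bound in Theorem 2 of [3].

For smoothed divergences with a fixed second argument, universal bounds were sharpened in [4,5], and optimal corrections for a family of such divergences were found in [6]. These results do not settle the case of the mutual information, because smoothing a bipartite state also moves the marginal that appears in the second argument.

There are two established ways to deal with the marginal. One can repair it after smoothing [7,8], which costs an extra term logarithmic in the error. Alternatively, one can use the output of a state-splitting protocol, whose marginal is automatically correct. The Rényi versions of the convex split lemma that control this output [3,9,10] cover orders up to two.

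This paper makes two contributions:

1. The *optimal correction in Gour's universal bound*, in the sense of Theorem 1 below.
2. A *marginal restoration lemma*, which yields the optimal correction for purified-distance smoothing with a fixed marginal, at every order $\beta>1$.

In both cases we construct states that approach equality as the dimension grows. All proofs are in the appendix.

**Notations:** Systems are finite dimensional and logarithms are to base two. We write $\mathfrak D(A)$ for the set of states on $A$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and the purified distance is $P=\sqrt{1-F^2}$. For a vector $w$ of a composite system, not necessarily normalized, $w^C$ denotes the marginal of $|w\rangle\langle w|$ on $C$. For a square matrix, $\operatorname{Re}X=(X+X^*)/2$.

**Divergences and Entropies:** Let $\beta\in(1,\infty)$, let $\rho$ be a state, and let $S\ge0$. The sandwiched Rényi divergence [11,12] is

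$$D_\beta(\rho\|S)=\frac1{\beta-1}\log Q_\beta(\rho\|S),\qquad Q_\beta(\rho\|S)=\operatorname{Tr}\Big(S^{\frac{1-\beta}{2\beta}}\rho S^{\frac{1-\beta}{2\beta}}\Big)^\beta .$$

Both quantities are infinite unless $\operatorname{supp}\rho\subseteq\operatorname{supp}S$. For $\rho\in\mathfrak D(AB)$ and $\alpha\in(0,1)$ we use

$$
\begin{aligned}
H_\alpha(A)_\rho&=\tfrac1{1-\alpha}\log\operatorname{Tr}(\rho^A)^\alpha,\\
\tilde H_\beta^\uparrow(A|B)_\rho&=-\min_\sigma D_\beta(\rho^{AB}\|I^A\otimes\sigma^B),\\
I_\beta(A:B)_\rho&=\min_\sigma D_\beta(\rho^{AB}\|\rho^A\otimes\sigma^B),\\
I_{\max}(A:B)_\rho&=\min_{\sigma,\lambda}\{\log\lambda:\rho^{AB}\le\lambda\,\rho^A\otimes\sigma^B\},
\end{aligned}
$$

where $\sigma$ ranges over $\mathfrak D(B)$. We consider two smoothings, both over normalized states $\rho'$:

$$
\begin{aligned}
I^\varepsilon_{\max}(A:B)_\rho&=\min\big\{I_{\max}(A:B)_{\rho'}:\tfrac12\|\rho-\rho'\|_1\le\varepsilon\big\},\\
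I^\varepsilon_{\max}(\dot A:B)_\rho&=\min\big\{I_{\max}(A:B)_{\rho'}:P(\rho,\rho')\le\varepsilon,\ \rho'^A=\rho^A\big\}.
\end{aligned}
$$

The first is the quantity studied in [3]. The second is the partially smoothed quantity of [8], and it is never smaller than the first.

**The Optimal Universal Bound:** Write

$$\Delta(\rho)=H_\alpha(A)_\rho-\tilde H^\uparrow_\beta(A|B)_\rho,\qquad \nu=\frac1{1-\alpha}+\frac1{\beta-1}.$$

Theorem 2 of [3] states that

$$I^\varepsilon_{\max}(A:B)_\rho\le\Delta(\rho)+\Big(\frac2{\beta-1}+\frac1{1-\alpha}\Big)\log\frac1{(2-\sqrt3)\varepsilon^2}.\tag{1}$$

The optimal correction depends on the two orders only through $\nu$. It is

$$f^\star_\nu(\varepsilon)=\max_{\varepsilon^2<q\le1}\ \log\frac{q-\varepsilon^2}{(q+\varepsilon)\,q^\nu}.\tag{2}$$

**Theorem 1.** *Let $\alpha,\varepsilon\in(0,1)$ and $\beta>1$.*

*(a) Every $\rho\in\mathfrak D(AB)$ satisfies*

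$$I^\varepsilon_{\max}(A:B)_\rho\le\log\Big(1+2^{\Delta(\rho)+f^\star_\nu(\varepsilon)}\Big).\tag{3}$$

*(b) If $\nu\ge2$ and $\varepsilon\le1/6$, every $\rho\in\mathfrak D(AB)$ satisfies*

$$I^\varepsilon_{\max}(A:B)_\rho\le H_\alpha(A)_\rho-\tilde H^\uparrow_\beta(A|B)_\rho+f^\star_\nu(\varepsilon).\tag{4}$$

*(c) For every choice of $\alpha,\beta,\varepsilon$, replacing $f^\star_\nu(\varepsilon)$ by a smaller number makes (3) and (4) false for some state.*

*Remark.* The condition $\nu\ge2$ holds whenever $\alpha\ge1/2$ or $\beta\le2$. In particular, it holds for the orders close to one that are used in asymptotic arguments. For arbitrary parameters we have $\Delta\ge0$, so the best additive correction in (1) lies between $f^\star_\nu$ and $\log(1+2^{f^\star_\nu})$. For fixed $\nu$, this interval has length $O(\varepsilon^{2\nu-1})$ as $\varepsilon\to0$.

To compare with (1), substitute $q=x\varepsilon^2$. The fraction in (2) becomes $\varepsilon^{1-2\nu}(x-1)x^{-\nu}/(1+x\varepsilon)$, and therefore

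$$f^\star_\nu(\varepsilon)\le(2\nu-1)\log\frac1\varepsilon+\log\frac{(\nu-1)^{\nu-1}}{\nu^\nu},$$

with equality up to $O(\varepsilon)$. The optimal coefficient of $\log(1/\varepsilon)$ is thus

$$\frac2{\beta-1}+\frac2{1-\alpha}-1,\qquad\text{compared with}\qquad\frac4{\beta-1}+\frac2{1-\alpha}\quad\text{in (1).}$$

Moreover, $\log(1+2^{f^\star_\nu})\le1+(2\nu-1)\log(1/\varepsilon)$, so (3) is strictly stronger than (1) for all parameters. For $\alpha=1/2$, $\beta=2$ and $\varepsilon=0.01$, the correction drops from about $60.8$ bits to about $30.4$ bits.

**Smoothing with a Fixed Marginal:** Suppose that a purification of $\rho$ has been approximated by a vector whose $AB$-marginal is dominated by a product operator. The next lemma brings its $A$-marginal below $\rho^A$ while losing only constant factors.

**Lemma 1 (Marginal restoration).** *Let $\psi\in ABE$ purify $\rho\in\mathfrak D(AB)$, let $M\ge0$ act on $B$, and let $u\in[1/2,1)$. For every $w\in ABE$ with $w^{AB}\le\rho^A\otimes M$, there is $\hat w\in ABE$ such that*

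$$\hat w^{AB}\le u^{-2}\rho^A\otimes M,\qquad\hat w^A\le\rho^A,\qquad\operatorname{Re}\langle\psi|\hat w\rangle\ge1-\frac{\|\psi-w\|^2}{4u(1-u)}.$$

**Corollary 1.** *Let $\sigma\in\mathfrak D(B)$. If a subnormalized state $\tilde\rho\le\lambda\rho^A\otimes\sigma^B$ satisfies $P(\rho,\tilde\rho)\le\varepsilon<1/\sqrt2$, then*

$$I_{\max}^{\sqrt2\varepsilon}(\dot A:B)_\rho\le\log(4\lambda+1).$$

The corresponding estimate in [8] has smoothing radius $2\varepsilon+\delta$ and overhead $\log(1+8/\delta^2)$. Here the radius is smaller, and the overhead stays bounded as the error vanishes.

Tuning $u$ to the Rényi order gives an optimal bound. Put $\eta=1-\sqrt{1-\varepsilon^2}$ and

$$g_\beta(\varepsilon)=\begin{cases}\dfrac1{\beta-1}\log\dfrac1{(2\beta-1)\eta}+2\log\dfrac{2\beta-2}{2\beta-1}&\text{if }(2\beta-1)\eta\le1,\\[2ex]\log(1-\varepsilon^2)&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $\beta>1$.*

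*(a) Every $\rho\in\mathfrak D(AB)$ satisfies*

$$I^\varepsilon_{\max}(\dot A:B)_\rho\le\log\Big(1+2^{I_\beta(A:B)_\rho+g_\beta(\varepsilon)}\Big).\tag{5}$$

*(b) If $\beta\le2$ and $\varepsilon\le1/6$, the right-hand side can be replaced by $I_\beta(A:B)_\rho+g_\beta(\varepsilon)$.*

*(c) For every $\beta$ and $\varepsilon$, replacing $g_\beta(\varepsilon)$ by a smaller number makes both bounds false for some classical state.*

Thus quantum states need no larger correction in (5) than classical states do.

For the smoothed max relative entropy, Regula, Lami and Datta [4] proved a bound with correction $\frac1{\beta-1}\log\frac1{\varepsilon^2}$. As observed in [3], their bound does not apply directly to the mutual information. The same correction is nevertheless valid.

**Theorem 3.** *For all $\varepsilon\in(0,1)$, $\beta>1$ and $\rho\in\mathfrak D(AB)$,*

$$I^\varepsilon_{\max}(A:B)_\rho\le I_\beta(A:B)_\rho+\frac1{\beta-1}\log\frac1{\varepsilon^2}.\tag{6}$$

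*For $\varepsilon\le1/8$, this correction cannot be lowered by more than $1+5\beta/(\beta-1)$.*

**Application - Channel Simulation with No-Signalling Assistance:** Let $\mathcal N$ be a channel from $A$ to $B$. Define $I_\beta(\mathcal N)$ as the maximum, over pure inputs, of the order-$\beta$ mutual information between the reference and the output.

Let $\mathrm{Cost}^\varepsilon_{\rm NS}(\mathcal N)$ be the least $\log m$ for which a noiseless classical channel with $m$ symbols, assisted by no-signalling correlations, simulates $\mathcal N$ within purified distance $\varepsilon$. The error is taken in the worst case over inputs, including those entangled with a reference.

A smoothing that preserves the marginal is itself the output of a channel. Theorem 2 therefore transfers to channels without a de Finetti reduction.

**Theorem 4.** *For all $\varepsilon\in(0,1)$, $\beta>1$ and $n\in\mathbb N$,*

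$$\mathrm{Cost}^\varepsilon_{\rm NS}(\mathcal N^{\otimes n})\le\log\Big(2+2^{nI_\beta(\mathcal N)+g_\beta(\varepsilon)}\Big).$$

The overhead is bounded independently of $n$ and of the dimensions. Since $g_{1+s}(\varepsilon)\le\frac1s\log(2/\varepsilon^2)$, the error at communication rate $r$ has exponent at least

$$\tfrac12\sup_{s>0}s\big(r-I_{1+s}(\mathcal N)\big).$$

With the weaker resource of shared entanglement, this expression was achieved with $s$ restricted to $(0,1]$ for general channels in [13], and without that restriction for classical-quantum channels in [14]. Theorem 4 makes no claim about the entanglement-assisted cost.

**Conclusions:** We determined the optimal corrections in the universal bounds (3) and (5) for all values of their parameters. In the ranges stated in Theorems 1(b) and 2(b), they are also the optimal additive corrections. Outside those ranges, the exact additive corrections remain open.

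The product form of the dominating operator is essential in Lemma 1. For the smoothed max relative entropy between two arbitrary channels, no universal Rényi bound survives the requirement of trace preservation [15].

# Appendix

## A. Preliminaries

We need three lemmas. The first approximates a purification by a vector with a dominated marginal. Its part (a) adapts the known method of reducing smoothing to a measurement by convex duality [4,5,16]. Part (b) is what removes the term $1$ from (3) and (5).

**Lemma 2.** *Let $\psi\in CE$ purify $\rho\in\mathfrak D(C)$, let $s>0$, and put $v=s/(1+s)$. Suppose that $S\ge0$ and $\lambda,q>0$ satisfy*

$$Q_{1+s}(\rho\|\lambda S)\le q\,v^{-2s}.$$

*(a) There is $w\in CE$ with $w^C\le\lambda S$ and $\|\psi-w\|^2\le q/(1+s)^2$.*

*(b) If also $s\le1$, $\operatorname{Tr}S\le1$ and $q\le1/16$, the same distance bound can be achieved with $w^C\le(\lambda-1)S$.*

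*Proof.* Restrict $C$ to the support of $S$, and write $Q_*=qv^{-2s}$. For $t>0$ let

$$h(t)=\min\{\|\psi-w\|^2:w^C\le tS\}.$$

The map $w\mapsto w^C$ is convex in the operator order, and $w=0$ is strictly feasible. Strong Lagrange duality therefore gives

$$
\begin{aligned}
h(t)&=\sup_{X\ge0}\min_w\big\{\|\psi-w\|^2+\operatorname{Tr}[X(w^C-tS)]\big\}\\
&=\sup_{X\ge0}\big\{\operatorname{Tr}[\rho X(I+X)^{-1}]-t\operatorname{Tr}[SX]\big\},
\end{aligned}
$$

where the inner minimum is attained at $w=(I+X)^{-1}\psi$.

Fix $X$. Let $p_i$ and $r_i>0$ be the diagonal entries of $\rho$ and $S$ in an eigenbasis of $X$, and set

$$\mathcal T=\{i:p_i>tr_i\},\qquad Z=\sum_{i\in\mathcal T}p_i^{1+s}r_i^{-s}.$$

We use two scalar facts:

$$\sup_{x\ge0}\Big(\frac{px}{1+x}-rx\Big)=(\sqrt p-\sqrt r)_+^2,\qquad\max_{0\le y\le1}(1-y)y^s=\frac{v^s}{1+s}.$$

With $y=\sqrt{tr_i/p_i}$, they bound the dual objective by

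$$\sum_{i\in\mathcal T}\big(\sqrt{p_i}-\sqrt{tr_i}\big)^2\le\frac{v^{2s}}{(1+s)^2}\,t^{-s}Z .$$

It thus suffices to show that $Z\le t^sQ_*$. Data processing [17] gives

$$\sum_ip_i^{1+s}r_i^{-s}\le Q_{1+s}(\rho\|S)\le\lambda^sQ_*.\tag{7}$$

Taking $t=\lambda$ proves (a).

Under the assumptions of (b) we have $v^{-2s}\le4$, so $Q_*\le1/4$. Since $\sum_ir_i\le1$, Hölder's inequality gives, for every index set $\mathcal J$,

$$\sum_{i\in\mathcal J}p_i^{1+s}r_i^{-s}\ge\Big(\sum_{i\in\mathcal J}p_i\Big)^{1+s}.\tag{8}$$

Applying this to the set of all indices and using (7), we get $\lambda^s\ge4$, and hence $\lambda\ge4$. Now take $t=\lambda-1$. Then

$$\sum_{i\in\mathcal T}p_i\le t^{-s}Z\le(\lambda/t)^sQ_*\le\tfrac13 .$$

By (8), the indices outside $\mathcal T$ contribute at least $(2/3)^2>Q_*$ to the sum in (7). Consequently $Z\le(\lambda^s-1)Q_*\le(\lambda-1)^sQ_*$, where the last step uses $s\le1$. ∎

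The second lemma is a decomposition inequality of the kind studied in [18,19]. We prove it by their interpolation method.

**Lemma 3.** *Let $\alpha\in(0,1)$, $\beta>1$, $a>0$, and $\frac1s=\frac1{\beta-1}+\frac a{1-\alpha}$. If $\sigma\in\mathfrak D(B)$ attains the minimum defining $\tilde H^\uparrow_\beta(A|B)_\rho$, then*

$$D_{1+s}\big(\rho^{AB}\big\|(\rho^A)^a\otimes\sigma^B\big)\le aH_\alpha(A)_\rho-\tilde H^\uparrow_\beta(A|B)_\rho .$$

*In particular, the choice $a=1$ shows that $\Delta(\rho)\ge0$.*

*Proof.* Restrict $A$ and $B$ to the supports of $\rho^A$ and $\sigma$. Put $\gamma=1+s$, $\gamma'=\gamma/(\gamma-1)$, $\beta'=\beta/(\beta-1)$ and $\theta=\beta'/\gamma'$. The hypothesis says that $\gamma'=\beta'+a/(1-\alpha)$. Hence $\theta\in(0,1)$, and

$$\frac1{2\gamma}=\frac{1-\theta}2+\frac\theta{2\beta},\qquad(1-\theta)(1-\alpha)=\frac a{\gamma'}.$$

The matrix-valued function

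$$G(z)=\Big((\rho^A)^{-(1-z)(1-\alpha)/2}\otimes\sigma^{-z/(2\beta')}\Big)(\rho^{AB})^{1/2}$$

is entire, and it is bounded on the strip $0\le\operatorname{Re}z\le1$. The three-lines theorem for Schatten norms [17] states that

$$\|G(\theta)\|_{2\gamma}\le\sup_{y\in\mathbb R}\|G(iy)\|_2^{1-\theta}\ \sup_{y\in\mathbb R}\|G(1+iy)\|_{2\beta}^{\theta}.$$

Imaginary powers are unitary, so

$$\|G(iy)\|_2^2=2^{(1-\alpha)H_\alpha(A)},\qquad\|G(1+iy)\|^2_{2\beta}=2^{-\tilde H^\uparrow_\beta(A|B)/\beta'}.$$

Finally, $\gamma'\log\|G(\theta)\|_{2\gamma}^2$ is the divergence in the statement. Taking logarithms proves the claim. ∎

The third lemma tells us how much weight can be added to an approximation within a given trace distance.

**Lemma 4.** *Let $\psi\in CE$ purify $\rho\in\mathfrak D(C)$, let $w\in CE$, let $\Gamma\ge0$ act on $C$, and let $\varepsilon\in(0,1)$. If*

$$\|\psi-w\|^2+\frac\varepsilon{1+\varepsilon}\operatorname{Tr}\Gamma\le\varepsilon^2,$$

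*then the state $\rho'=(w^C+\Gamma)/Z$, where $Z=\|w\|^2+\operatorname{Tr}\Gamma$, satisfies $\frac12\|\rho-\rho'\|_1\le\varepsilon$.*

*Proof.* The hypothesis forces $w\ne0$, so $Z>0$. Since $\Gamma\ge0$,

$$\tfrac12\|\rho-\rho'\|_1=\max_{0\le\Lambda\le I}\operatorname{Tr}[\Lambda(\rho-\rho')]\le\operatorname{Tr}\big(|\psi\rangle\langle\psi|-|w\rangle\langle w|/Z\big)_+ .$$

The operator in parentheses has at most one positive eigenvalue. It therefore suffices to prove that $|\psi\rangle\langle\psi|\le\varepsilon I+|w\rangle\langle w|/Z$. This is equivalent to

$$1\ge\langle\psi|\big(\varepsilon I+|w\rangle\langle w|/Z\big)^{-1}|\psi\rangle=\frac1\varepsilon\Big(1-\frac{|\langle\psi|w\rangle|^2}{\varepsilon Z+\|w\|^2}\Big),$$

that is, to

$$|\langle\psi|w\rangle|^2\ge(1-\varepsilon^2)\Big(\|w\|^2+\frac\varepsilon{1+\varepsilon}\operatorname{Tr}\Gamma\Big).$$

Put $r=\operatorname{Re}\langle\psi|w\rangle$, so that $\|w\|^2=\|\psi-w\|^2+2r-1$. By hypothesis, the right-hand side is at most $(1-\varepsilon^2)\big(2r-(1-\varepsilon^2)\big)$, which is at most $r^2$. ∎

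We also record an elementary inequality. If $\psi=w+\chi$ and $s>0$, then

$$|\psi\rangle\langle\psi|\le(1+1/s)|w\rangle\langle w|+(1+s)|\chi\rangle\langle\chi|.$$

Tracing down to $A$ and writing $v=s/(1+s)$, we obtain

$$v\rho^A\le w^A+s\chi^A.\tag{9}$$

## B. The Optimal Universal Bound

### Proof of Theorem 1(a) and 1(b)

Adding a product operator to compensate for a change in the marginal is an idea from [7,8]. Our added operator has two parts. One is built from the approximation error, and the other from the tilted state

$$\tau=(\rho^A)^\alpha/\operatorname{Tr}(\rho^A)^\alpha .$$

Let $\phi(q)$ denote the fraction in (2). Its logarithmic derivative is

$$\frac{q\phi'(q)}{\phi(q)}=\frac{\varepsilon^2}{q-\varepsilon^2}+\frac\varepsilon{q+\varepsilon}-\nu .$$

On $(\varepsilon^2,1]$ this decreases strictly from $+\infty$ to $\varepsilon/(1-\varepsilon^2)-\nu$. We first assume that $\varepsilon/(1-\varepsilon^2)\le\nu$, so that the maximizer $q$ in (2) is a stationary point.

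*Choice of parameters:* For this $q$, define

$$s=\frac{q-\varepsilon^2}{\varepsilon^2},\qquad v=\frac s{1+s},\qquad\kappa=\frac\varepsilon{q+\varepsilon},\qquad a=1-\kappa(1-\alpha).$$

Then $q=(1+s)\varepsilon^2$ and $q-\varepsilon^2=vq$. Stationarity reads

$$\frac1s=\nu-\kappa=\frac1{\beta-1}+\frac a{1-\alpha},\tag{10}$$

which is the hypothesis of Lemma 3. Take $\sigma$ as in that lemma, and put

$$\lambda=2^{\Delta+f^\star_\nu(\varepsilon)}=2^\Delta\,\frac{v\,q^{1-\nu}}{q+\varepsilon},\qquad\omega=v(\rho^A+\varepsilon\tau).$$

The operators $\rho^A$ and $\tau$ commute. The weighted arithmetic-geometric mean inequality therefore gives

$$\omega=v(q+\varepsilon)\Big[(1-\kappa)\frac{\rho^A}q+\kappa\tau\Big]\ge c\,(\rho^A)^a,\qquad c=v(q+\varepsilon)q^{\kappa-1}2^{-(1-a)H_\alpha(A)} .$$

Let $S=c(\rho^A)^a\otimes\sigma$, so that $S\le\omega\otimes\sigma$. By Lemma 3 and (10),

$$Q_{1+s}(\rho\|\lambda S)^{1/s}\le\frac{2^\Delta}{\lambda v(q+\varepsilon)q^{\kappa-1}}=\frac{q^{1/s}}{v^2}.$$

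Fix a purification $\psi$ of $\rho$. Lemma 2(a) provides a vector $w$ such that, with $\chi=\psi-w$,

$$w^{AB}\le\lambda\,\omega\otimes\sigma,\qquad\|\chi\|^2\le\frac q{(1+s)^2}=(1-v)\varepsilon^2 .\tag{11}$$

*Construction of the smoothed state:* Set

$$\Gamma=s\chi^A+v\varepsilon\tau,\qquad T=w^{AB}+\Gamma\otimes\sigma,\qquad\rho'=T/\operatorname{Tr}T .$$

Since $s(1-v)=v$, we have $\operatorname{Tr}\Gamma\le v\varepsilon^2+v\varepsilon$. Thus

$$\|\chi\|^2+\frac\varepsilon{1+\varepsilon}\operatorname{Tr}\Gamma\le(1-v)\varepsilon^2+v\varepsilon^2=\varepsilon^2,$$

and Lemma 4 gives $\frac12\|\rho-\rho'\|_1\le\varepsilon$.

By (9), $T^A=w^A+s\chi^A+v\varepsilon\tau\ge\omega$. Also $T^A\ge\Gamma$. Together with (11), this yields

$$T\le(\lambda\omega+\Gamma)\otimes\sigma\le(\lambda+1)\,T^A\otimes\sigma.\tag{12}$$

Dividing by $\operatorname{Tr}T$ proves (3) in this case.

*Large errors:* Suppose now that $\varepsilon/(1-\varepsilon^2)>\nu$. Then $\phi$ is increasing, and $f^\star_\nu(\varepsilon)=\log(1-\varepsilon)$. Choose $\varepsilon_0\in(0,\varepsilon)$ with $\varepsilon_0/(1-\varepsilon_0^2)=\nu$. At $\varepsilon_0$ the previous case applies with $q=1$. It gives a state $\rho_0$ within trace distance $\varepsilon_0$ of $\rho$ such that

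$$\rho_0\le\big(1+(1-\varepsilon_0)2^\Delta\big)\rho_0^A\otimes\sigma .$$

Put $p=(1-\varepsilon)/(1-\varepsilon_0)$ and $\rho'=p\rho_0+(1-p)\rho_0^A\otimes\sigma$. The trace distance from $\rho'$ to $\rho$ is at most $p\varepsilon_0+1-p=\varepsilon$. Furthermore $\rho'^A=\rho_0^A$, and

$$\rho'\le\big(1+(1-\varepsilon)2^\Delta\big)\rho'^A\otimes\sigma .$$

This completes the proof of (a).

*The additive form:* If $\nu\ge2$ and $\varepsilon\le1/6$, we are in the first case, and (10) gives $s<1$. Hence $q\le2\varepsilon^2<1/16$ and $\operatorname{Tr}S\le v(1+\varepsilon)\le1$. By Lemma 2(b), we may replace $\lambda$ by $\lambda-1$ in (11), and therefore in (12). This proves (b). ∎

### Proof of Theorem 1(c)

Fix $q\in(\varepsilon^2,1]$. We construct states $\rho_n$ such that, as $n\to\infty$,

$$\Delta(\rho_n)\le\log n+\nu\log q+o(1),\tag{13}$$

$$2^{I^\varepsilon_{\max}(A:B)_{\rho_n}}\ge n\Big(\frac{q-\varepsilon^2}{q+\varepsilon}-o(1)\Big).\tag{14}$$

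These estimates imply $\log(2^{I^\varepsilon_{\max}}-1)-\Delta\ge\log\phi(q)-o(1)$. Choosing $q$ to be the maximizer in (2) then proves (c).

*Construction of $\rho_n$:* Let $n$ be a power of $4$, and put $L=n^{1/4}$. The plane $\mathbb F_n^2$ has $n^2$ points and $n^2$ non-vertical lines. Each point lies on $n$ of these lines, and each line contains $n$ points. There are thus $n^3$ incident pairs $e=(x,\ell)$.

Let $A=A_0\oplus A_1$ and $B=B_0\oplus B_1$. The spaces $A_1$ and $B_1$ have orthonormal bases labelled by the points and by the lines, respectively. The spaces $A_0$ and $B_0$ have dimension $n^{3/2}$.

Label an orthonormal basis $\{|e_0\rangle\}$ of $A_0\otimes B_0$ by the incident pairs, and write $|e_1\rangle=|x\rangle|\ell\rangle$ for $e=(x,\ell)$. Define

$$|\psi_e\rangle=\sqrt{1-q}\,|e_0\rangle+\sqrt q\,|e_1\rangle,\qquad\rho_n=n^{-3}\sum_e|\psi_e\rangle\langle\psi_e| .$$

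*Entropies of $\rho_n$:* Denote maximally mixed states by $\pi$. Then $\rho_n^A=(1-q)\pi^{A_0}\oplus q\,\pi^{A_1}$, and so

$$H_\alpha(A)=2\log n+\frac\alpha{1-\alpha}\log q+o(1).$$

Take $\sigma=L^{-1}\pi^{B_0}\oplus(1-L^{-1})\pi^{B_1}$ and $\beta'=\beta/(\beta-1)$. The vectors $(I\otimes\sigma^{-1/(2\beta')})\psi_e$ are mutually orthogonal. Each has squared norm

$$(1-q)\,n^{7/(4\beta')}+q\Big(\frac{n^2}{1-L^{-1}}\Big)^{1/\beta'}=q\,n^{2/\beta'}(1+o(1)).$$

Hence $Q_\beta(\rho_n\|I\otimes\sigma)=n^{1-\beta}q^\beta(1+o(1))$, and

$$-\tilde H^\uparrow_\beta(A|B)\le-\log n+\beta'\log q+o(1).$$

Since $\frac\alpha{1-\alpha}+\beta'=\nu$, this proves (13).

*An incidence estimate:* We use the standard spectral bound for point-line incidences; see [20]. Let $N$ be the incidence matrix and $J$ the $n\times n$ all-ones matrix. Two distinct points share exactly one non-vertical line if their first coordinates differ, and none otherwise. Thus

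$$NN^T=nI+(J-I)\otimes J .$$

The largest singular value of $N$ is $n$, with constant singular vectors, and all the others are at most $\sqrt n$. For nonnegative vectors $\mathbf a,\mathbf b$, it follows that

$$\mathbf a^TN\mathbf b\le\frac1n\|\mathbf a\|_1\|\mathbf b\|_1+\sqrt n\,\|\mathbf a\|_2\|\mathbf b\|_2.\tag{15}$$

*Lower bound for an arbitrary smoothing:* Let $\rho'$ be a state within trace distance $\varepsilon$ of $\rho_n$, and suppose that $\rho'\le\lambda\rho'^A\otimes\sigma'$ for some state $\sigma'$. For points $x$ and lines $\ell$, put

$$a_x=\langle x|\rho'^A|x\rangle,\qquad b_\ell=\langle\ell|\sigma'|\ell\rangle,\qquad m=\sum_xa_x .$$

Discard the points with $a_x>Lm/n^2$ and the lines with $b_\ell>L/n^2$. At most $n^2/L$ of each are discarded. The set $\mathcal G$ of incident pairs whose point and line both remain therefore has at least $(1-2/L)n^3$ elements.

After the discarded entries are set to zero, we have $\|\mathbf a\|_2^2\le Lm^2/n^2$ and $\|\mathbf b\|_2^2\le L/n^2$. By (15),

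$$\sum_{e\in\mathcal G}\langle e_1|\rho'|e_1\rangle\le\lambda\sum_{(x,\ell)\in\mathcal G}a_xb_\ell\le\mu m,\qquad\mu=\frac\lambda n\Big(1+\frac1L\Big).$$

Also $\sum_e\langle e_0|\rho'|e_0\rangle\le1-m$, because $1-m$ is the weight of $\rho'^A$ on $A_0$.

For $y\ge0$, let $\Pi$ project onto the span of the orthogonal vectors $y|e_0\rangle+|e_1\rangle$ with $e\in\mathcal G$. The triangle inequality and Cauchy-Schwarz give

$$(1+y^2)\operatorname{Tr}[\Pi\rho']\le\big(y\sqrt{1-m}+\sqrt{\mu m}\big)^2\le y^2+\mu .$$

On the other hand,

$$(1+y^2)\operatorname{Tr}[\Pi\rho_n]\ge(1-2/L)\big(y\sqrt{1-q}+\sqrt q\big)^2 .$$

The two traces differ by at most $\varepsilon$. Therefore

$$\mu\ge q-\varepsilon+2y\sqrt{q(1-q)}-(q+\varepsilon)y^2-\frac{2(1+y^2)}L .$$

Choosing $y=\sqrt{q(1-q)}/(q+\varepsilon)$, we obtain

$$\mu\ge\frac{q-\varepsilon^2}{q+\varepsilon}-o(1),$$

uniformly in $\rho'$ and $\sigma'$. This is (14). ∎

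## C. Smoothing with a Fixed Marginal

### Proof of Lemma 1

Restrict $A$ to the support of $\rho^A$, which contains the support of $w^A$. Let $\tilde A$ be a copy of $A$, and put

$$|\varphi\rangle=\big((\rho^A)^{1/2}\otimes I\big)\sum_i|i\rangle^A|i\rangle^{\tilde A}.$$

There are unique operators $V,W:\tilde A\to BE$ with $\psi=(I\otimes V)\varphi$ and $w=(I\otimes W)\varphi$. The operator $V$ is an isometry. We will turn $W$ into a contraction by multiplying it on the right by a suitable operator $K$.

*Construction of $K$:* Put

$$k=\frac1{4(1-u)}\ge\frac12,\qquad X=V-W,\qquad Y=V-kX,$$

and define

$$R=I-Y^*X\ \text{ on }\tilde A,\qquad R'=I-XY^*\ \text{ on }BE .$$

With $N=X-V/(2k)$, completing the square gives

$$\operatorname{Re}R=I-\frac{V^*V}{4k}+kN^*N\ge uI,\qquad\operatorname{Re}R'=I-\frac{VV^*}{4k}+kNN^*\ge uI .$$

Both $R$ and $R'$ are therefore invertible, and their inverses have operator norm at most $1/u$. We take $K=R^{-1}$.

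*Properties of $K$:* Expanding the products,

$$R^*R-W^*W=(2k-1)X^*X+X^*YY^*X\ge0 .$$

Hence $\|WK\|_\infty\le1$.

Next, the identity $XR=R'X$ implies $XK=R'^{-1}X$. Since $V^*W=R-kX^*X$, it follows that

$$V^*WK=I-kX^*R'^{-1}X .$$

Taking real parts,

$$\operatorname{Re}(V^*WK)\ge I-\frac kuX^*X.\tag{16}$$

*The restored vector:* Set $\hat w=(I\otimes WK)\varphi$. Because $WK$ is a contraction, $\hat w^A\le\rho^A$. The expectation of (16) in $\varphi$ is the required bound on $\operatorname{Re}\langle\psi|\hat w\rangle$.

Finally, $\hat w=(G\otimes I)w$, where $G=(\rho^A)^{1/2}K^T(\rho^A)^{-1/2}$. Since $\|K^T\|_\infty\le1/u$,

$$\hat w^{AB}\le G\rho^AG^*\otimes M\le u^{-2}\rho^A\otimes M .$$

∎

A restored vector can be completed to a state as in [8]. If $\hat w^{AB}\le\lambda\rho^A\otimes\sigma$ and $\hat w^A\le\rho^A$, put

$$\rho'=\hat w^{AB}+(\rho^A-\hat w^A)\otimes\sigma .$$

Then

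$$\rho'^A=\rho^A,\qquad\rho'\le(\lambda+1)\rho^A\otimes\sigma,\qquad F(\rho,\rho')\ge|\langle\psi|\hat w\rangle|.\tag{17}$$

The last inequality follows from Uhlmann's theorem and the monotonicity of the fidelity in the operator order.

### Proof of Corollary 1

Choose purifications with $\langle\psi|\tilde\psi\rangle=F:=F(\rho,\tilde\rho)$, and let $w=F\tilde\psi$. Then $w^{AB}\le\lambda\rho^A\otimes\sigma$ and $\|\psi-w\|^2\le1-F^2\le\varepsilon^2$.

Apply Lemma 1 with $u=1/2$, and then (17). This gives a state $\rho'\le(4\lambda+1)\rho^A\otimes\sigma$ with $\rho'^A=\rho^A$ and $F(\rho,\rho')\ge1-\varepsilon^2$. Hence $P(\rho,\rho')\le\sqrt2\varepsilon$. ∎

### Proof of Theorem 2

Put $s=\beta-1$ and $v=s/(1+s)$. Let $\sigma$ attain the minimum in $I_\beta=I_\beta(A:B)_\rho$, let $\psi$ purify $\rho$, and let $\lambda=2^{I_\beta+g_\beta(\varepsilon)}$.

*Upper bounds:* Suppose first that $q:=(2s+1)\eta\le1$. Choose

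$$u=\frac{2s+1}{2s+2},\qquad S=u^2\rho^A\otimes\sigma .$$

The definition of $g_\beta$ gives $u^2\lambda=v^2q^{-1/s}2^{I_\beta}$, so $Q_{1+s}(\rho\|\lambda S)=qv^{-2s}$. By Lemma 2(a), there is $w$ with

$$w^{AB}\le u^2\lambda\,\rho^A\otimes\sigma,\qquad\|\psi-w\|^2\le\frac q{(1+s)^2}=4u(1-u)\,\eta .$$

Lemma 1 now produces $\hat w$ such that

$$\hat w^{AB}\le\lambda\rho^A\otimes\sigma,\qquad\hat w^A\le\rho^A,\qquad\operatorname{Re}\langle\psi|\hat w\rangle\ge1-\eta=\sqrt{1-\varepsilon^2}.\tag{18}$$

Suppose instead that $\eta>\eta_0:=1/(2s+1)$, so that $\lambda=(1-\eta)^22^{I_\beta}$. Take the vector constructed above for $\eta_0$, whose domination constant is $(1-\eta_0)^22^{I_\beta}$, and multiply it by $(1-\eta)/(1-\eta_0)$. The result again satisfies (18). In both cases, (17) proves (a).

If $\beta\le2$ and $\varepsilon\le1/6$, then $s\le1$, $\operatorname{Tr}S\le1$ and $q\le3\eta\le2\varepsilon^2<1/16$. Lemma 2(b) replaces $\lambda$ by $\lambda-1$ in (18), and (17) proves (b).

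*Optimality:* Let $q=\min\{1,(2s+1)\eta\}$, and consider the classical state

$$\rho=(1-q)|00\rangle\langle00|+\frac qd\sum_{x=1}^d|xx\rangle\langle xx| .$$

Let $\sigma_d$ be the diagonal state with weight $d^{-1/2}$ on $|0\rangle$ and equal weights on $|1\rangle,\dots,|d\rangle$. As $d\to\infty$,

$$Q_\beta(\rho\|\rho^A\otimes\sigma_d)=q\,d^s(1+o(1)),\qquad\text{so}\qquad I_\beta\le\log d+\tfrac1s\log q+o(1).$$

Suppose that $\rho'^A=\rho^A$, $P(\rho,\rho')\le\varepsilon$ and $\rho'\le\lambda'\rho^A\otimes\sigma'$ for a state $\sigma'$. Measuring in the product basis cannot decrease the fidelity. Hence

$$1-\eta\le F(\rho,\rho')\le1-q+\frac qd\sum_{x=1}^d\sqrt{\lambda'\langle x|\sigma'|x\rangle}\le1-q+q\sqrt{\lambda'/d}.$$

Thus $\lambda'\ge d(1-\eta/q)^2$, and

$$\log\big(2^{I^\varepsilon_{\max}(\dot A:B)}-1\big)-I_\beta\ge2\log\Big(1-\frac\eta q\Big)-\frac1s\log q-o(1)=g_\beta(\varepsilon)-o(1).$$

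This proves (c). ∎

### Proof of Theorem 3

Keep $s,v,\sigma,\psi$ as in the proof of Theorem 2, and set $\lambda=2^{I_\beta}\varepsilon^{-2/s}>1$.

*Upper bound:* If $\lambda<2$ and $\varepsilon>3/4$, monotonicity of the sandwiched divergence in its order [11] gives $F^2(\rho,\rho^A\otimes\sigma)\ge2^{-I_\beta}>1/2$. The product state is then within trace distance $1/\sqrt2<\varepsilon$ of $\rho$, so $I^\varepsilon_{\max}=0$. We may therefore assume that $\lambda\ge2$ or $\varepsilon\le3/4$.

For $S=v\rho^A\otimes\sigma$ we have $Q_{1+s}(\rho\|\lambda S)=\varepsilon^2v^{-s}\le\varepsilon^2v^{-2s}$. Lemma 2(a) gives $w$ such that, with $\chi=\psi-w$,

$$w^{AB}\le\lambda v\rho^A\otimes\sigma,\qquad\|\chi\|^2\le\varepsilon^2/(1+s)^2 .$$

Put $t=s\lambda/(\lambda-1)$ and $T=w^{AB}+t\chi^A\otimes\sigma$. Since $\lambda s+t=\lambda t$, inequality (9) gives

$$T\le\big(\lambda w^A+(\lambda s+t)\chi^A\big)\otimes\sigma=\lambda\,T^A\otimes\sigma .$$

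By Lemma 4, the bound (6) follows once we show that $\frac{\varepsilon t}{1+\varepsilon}\le2s+s^2$. We have

$$\frac{\varepsilon t}{1+\varepsilon}\le\frac t2=\frac s2+\frac s{2(\lambda-1)} .$$

If $\lambda\ge2$, this is at most $s$. If $\varepsilon\le3/4$, then $\lambda-1\ge\frac2s\ln\frac43>\frac1{2s}$, and it is at most $s/2+s^2$. This proves (6).

*Lower bound:* Let $\varepsilon\le1/8$ and $q=32\varepsilon^2\le1/2$. Consider

$$\rho=\frac1d\sum_{x=1}^d|x\rangle\langle x|\otimes|\psi_x\rangle\langle\psi_x|,\qquad|\psi_x\rangle=\sqrt{1-q}\,|0\rangle+\sqrt q\,|x\rangle .$$

With $\sigma_d$ as above, $Q_\beta(\rho\|\rho^A\otimes\sigma_d)=q^\beta d^s(1+o(1))$. Hence $I_\beta\le\log d+\frac\beta{\beta-1}\log q+o(1)$.

Let $\rho'\le\lambda'\rho'^A\otimes\sigma'$ be a state within trace distance $\varepsilon$ of $\rho$. Denote the diagonal entries of $\rho'^A$ and $\sigma'$ by $a_x$ and $b_x$. Positivity of $\rho'$ implies $|\langle xx|\rho'|x0\rangle|\le a_x\sqrt{\lambda'b_x}$. The set $\mathcal G=\{x:a_x\le2/d\}$ has at least $d/2$ elements.

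Pinch onto the planes spanned by $|xx\rangle$ and $|x0\rangle$, and apply Cauchy-Schwarz. This gives

$$\varepsilon\ge\sum_{x\in\mathcal G}|\langle xx|\rho-\rho'|x0\rangle|\ge\tfrac12\sqrt{q(1-q)}-\sqrt{2\lambda'/d}\ge2\varepsilon-\sqrt{2\lambda'/d}.$$

Thus $\lambda'\ge d\varepsilon^2/2$, and

$$I^\varepsilon_{\max}(A:B)_\rho-I_\beta\ge\frac1{\beta-1}\log\frac1{\varepsilon^2}-1-\frac{5\beta}{\beta-1}-o(1).$$

∎

## D. Application: Channel Simulation

Let $J_{\mathcal M}$ denote the unnormalized Choi operator of a channel $\mathcal M$. We use two published results.

1. A channel $\mathcal M$ can be simulated exactly with $m$ classical symbols and no-signalling assistance if and only if $J_{\mathcal M}\le m\,I\otimes\sigma$ for some state $\sigma$ [21]; see also [22].
2. For $\beta>1$, we have $I_\beta(\mathcal N^{\otimes n})=nI_\beta(\mathcal N)$ [23].

To pass from a fixed input to all inputs, we follow the minimax approach of [24].

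### Proof of Theorem 4

By the second result, it suffices to treat $n=1$. Put $\lambda=1+2^{I_\beta(\mathcal N)+g_\beta(\varepsilon)}$. Let $\mathcal C$ be the compact convex set of channels $\mathcal M$ such that $J_{\mathcal M}\le\lambda I\otimes\sigma$ for some state $\sigma$.

For $\xi\in\mathfrak D(A)$, with identity operators on $B$ understood, define

$$\Phi(\xi,\mathcal M)=F\big(\sqrt\xi J_{\mathcal N}\sqrt\xi,\ \sqrt\xi J_{\mathcal M}\sqrt\xi\big)=\big\|J_{\mathcal N}^{1/2}\,\xi\,J_{\mathcal M}^{1/2}\big\|_1 .$$

This is the fidelity of the two outputs on a pure input whose reference marginal is $\xi$. It is continuous. The first expression shows that it is concave in $\mathcal M$, and the second shows that it is convex in $\xi$.

For $\xi$ of full rank, apply Theorem 2(a) to the state $\sqrt\xi J_{\mathcal N}\sqrt\xi$. The resulting state $\rho'$ has marginal $\xi$, so $\xi^{-1/2}\rho'\xi^{-1/2}$ is the Choi operator of a channel in $\mathcal C$. Hence

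$$\max_{\mathcal M\in\mathcal C}\Phi(\xi,\mathcal M)\ge\sqrt{1-\varepsilon^2}.$$

By continuity, this holds for every $\xi$. Sion's minimax theorem then provides a single $\mathcal M\in\mathcal C$ with $\Phi(\xi,\mathcal M)\ge\sqrt{1-\varepsilon^2}$ for all $\xi$. By the first result, $\mathcal M$ can be simulated exactly with $\lceil\lambda\rceil\le\lambda+1$ symbols. ∎
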